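# Unbiased least squares by optional stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on an i.i.d. sample is biased when the linear model is misspecified. Dereziński, Warmuth and Hsu removed this bias by adding $d$ points from a determinantal point process. We ask whether it can be removed by choosing nothing but the *sample size*, so that no example is selected, discarded or reweighted. We show that a stopping rule of finite mean, looking only at the inputs, can make ordinary least squares exactly unbiased for all response models at once if and only if the leverage scores are bounded. Up to logarithmic factors, the worst-case expected sample size is $Kd$ for leverage scores bounded by $K\ge 3d/2$, and $d^{3/2}$ under exact leverage score sampling. Above these thresholds, a rule that almost always stops at a prescribed time $k$ is unbiased and has expected loss at most $1+(1+o(1))K/k$ times the optimum. If the sample size may be chosen in hindsight, a single explicit formula removes the bias for every distribution with finite second moments.

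## 1 Introduction

Suppose that examples $(x_1,y_1),(x_2,y_2),\dots\in\mathbb R^d\times\mathbb R$ arrive i.i.d. with finite second moments, and that $\Sigma=\mathbb E[xx^\top]$ is invertible. We write $D_{\mathcal X}$ for the input distribution. The conditional law of $y$ given $x$, called the *response model*, is otherwise arbitrary. The target is
$$w^*=\arg\min_w L(w),\qquad L(w)=\mathbb E[(x^\top w-y)^2].$$
Let $X_m$ be the matrix whose rows are the first $m$ inputs, and let $\hat w_m=X_m^\dagger(y_1,\dots,y_m)^\top$. For fixed $m$, this estimator is generally biased.

Dereziński, Warmuth and Hsu (2022), henceforth DWH, proved that the bias vanishes once the sample is joined with $d$ points from the *volume-rescaled* distribution $\mathrm{VS}^d\propto\det(X_d)^2D_{\mathcal X}^d$. This requires control over which inputs are labeled. We consider a learner who must use every example that arrives, with equal weight, and who decides only when to stop.

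A *stopping rule* is an almost surely finite $\tau\ge1$ such that the event $\{\tau=m\}$ is determined by $x_1,\dots,x_m$ and independent coins. Like volume-rescaled sampling, it may depend on $D_{\mathcal X}$ but not on the responses. We want two properties to hold for *every* response model:

1. Unbiasedness: $\mathbb E[\hat w_\tau]=w^*$. In this case we call the rule *unbiased*.
2. Small expected loss: $\mathbb E[L(\hat w_\tau)]\le(1+\epsilon)L(w^*)$.

As an illustration, let $x$ be uniform on $\{1,2\}$. Then $\hat w_\tau$ is a convex combination of the ratios $y_i/x_i$ with weights proportional to $x_i^2$. A rule is unbiased exactly when the inputs equal to $2$ receive expected total weight $4/5$. Stop at the first $2$, except that after three $1$'s we allow one final draw with probability $7/15$ and otherwise stop. The expected weight is
$$\tfrac12+\tfrac14\cdot\tfrac45+\tfrac18\cdot\tfrac46+\tfrac7{15}\cdot\tfrac1{16}\cdot\tfrac47=\tfrac45 .$$
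Here there was one equation to solve. In general there is a vector equation for every possible input.

### 1.1 Our contributions

Let $l_x=x^\top\Sigma^{-1}x$ be the leverage score of $x$, and let $K=\operatorname{ess\,sup}l_x\in[d,\infty]$.

**Contribution 1: *Stopping removes the bias.*** Whenever $K<\infty$ and $k\ge Kd\cdot\mathrm{polylog}(K)$, we show that there is an unbiased rule which stops at time $k$ with high probability (Theorem 3.1). Its expected excess loss is at most about $(K/k)L(w^*)$, with no conditioning on a good event. When all leverage scores are equal, $k\ge d^{3/2}\,\mathrm{polylog}(d)$ suffices.

**Contribution 2: *Matching lower bounds.*** Every unbiased rule has $\mathbb E\tau\ge K$ (Theorem 4.1). For instance, Gaussian inputs admit no unbiased rule of finite mean. Both thresholds above are optimal up to logarithms (Theorem 4.2):

| Leverage scores | Least $\mathbb E\tau$ of an unbiased rule, worst case |
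|---|---|
| $K=d$ | $\tilde\Theta(d^{3/2})$ |
| $3d/2\le K<\infty$ | $\tilde\Theta(Kd)$ |
| $K=\infty$ | $\infty$ |

**Contribution 3: *An explicit sample size in hindsight.*** Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of an independent Poisson process. We prove that least squares on the prefix maximizing $\det(X_m^\top X_m)/\Gamma_m^d$ is exactly unbiased (Theorem 5.1). This needs neither bounded leverage nor any knowledge of $D_{\mathcal X}$, but it looks at the whole input stream.

### 1.2 Applications of our results

Averaging $n$ independent copies of an estimator with properties 1 and 2 reduces $\epsilon$ to $\epsilon/n$. Our results show that this guarantee is available in principle to machines that observe passive streams.

They also apply to i.i.d. leverage score sampling, which becomes exactly unbiased when stopped after $\tilde O(d^{3/2})+O(d/\epsilon)$ draws on average (Corollary 3.2). DWH need only $O(d\log d+d/\epsilon)$ points. By our lower bound, the polynomial gap between the first terms is the price of keeping every draw.

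### 1.3 Related work

Unbiasedness through a size-biased design goes back to Lahiri (1951) for ratio estimators. For least squares it is due to Dereziński and Warmuth (2018) and DWH. Existing ways to obtain such designs from i.i.d. draws discard data. DWH reject entire pools of $O(d^2)$ leverage score samples, while Dereziński et al. (2019) and Barthelmé et al. (2023) keep $d$ out of $O(d\log d)$.

The closest result that retains the whole sample is by Niu et al. (2026), building on Niu et al. (2025). They reweight the rows and obtain $L(\mathbb E\hat w)-L(w^*)=\tilde O((K/k)^3)L(w^*)$, conditionally on a high-probability event. Above our thresholds, stopping makes this quantity zero without reweighting or conditioning.

Random sample sizes appear in unbiased estimation in the work of Haldane (1945), Pathak (1976) and Rhee and Glynn (2015). There the estimator is tailored to the rule, whereas ours is fixed in advance. We use the filling scheme of Rost (1971) and Baxter and Chacon (1976), which stops a Markov chain in a prescribed law. In our problem only the law of a subsample is prescribed, and the main work is to find a stopped law that can be reached quickly.

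### Outline

Section 2 gives a criterion for unbiasedness. Section 3 constructs the main rule and Section 4 proves the lower bounds. Section 5 treats hindsight, and Section 6 lists open problems.

## 2 Distortion-free stopping

**Notation.** Except in Section 4, we change coordinates so that $\Sigma=I$. Then $l_x=\|x\|^2$ and $L(w)-L(w^*)=\|w-w^*\|^2$. Let $A_m=X_m^\top X_m$ and $m^{\underline d}=m!/(m-d)!$.

An *$m$-function* is a symmetric measurable function of $m$ inputs, and its expectation is taken under $D_{\mathcal X}^m$. Let $m\le n$.

- For an $m$-function $u$, the $n$-function $u^{\uparrow n}$ is the average of $u$ over all $m$-subsets.
- For an $n$-function $v$, the $m$-function $v^{\downarrow m}$ is $\mathbb E[v(X_n)\mid X_m]$.

Both operations preserve means and positivity, and $\mathbb E[u^{\uparrow n}v]=\mathbb E[u\,v^{\downarrow m}]$.

For $m\ge d$, the density of size $m$ volume-rescaled sampling is
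$$f_m=\det(A_m)/m^{\underline d}.$$
We have $\mathbb Ef_m=1$ (DWH, Lemma 2.3), and $f_m^{\uparrow n}=f_n$ by the Cauchy–Binet formula.

### 2.1 Basic properties

A *volume subsample* of a full-rank sample $X$ is a set $S$ of $d$ rows drawn with probability $\det(X_S)^2/\det(X^\top X)$. We use three known facts.

- **(F1)** The least squares solution equals the mean of $X_S^{-1}y_S$ over the volume subsample (Ben-Tal and Teboulle, 1990).
- **(F2)** If $X_S\sim\mathrm{VS}^d$, then $\mathbb E[X_S^{-1}y_S]=w^*$ (DWH, Theorem 2.10).
- **(F3)** If $X_S\sim\mathrm{VS}^d$, then $\mathbb E\|X_S^{-1}y_S-w^*\|^2\le d\,L(w^*)$.

Fact (F3) was shown for finite designs by Dereziński and Warmuth (2018). For the general case, let $Z$ have the $d+1$ i.i.d. rows $(x_i^\top,y_i)$. When $X_d$ is invertible, $\det(Z)^2=\det(X_d)^2(x_{d+1}^\top\hat w_d-y_{d+1})^2$. Lemma 2.3 of DWH gives $\mathbb E\det(Z)^2=(d+1)!\,L(w^*)$, and dividing by $d!$ yields (F3).

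Call a random sample size $\tau$ *distortion-free* if $X_\tau$ has full rank almost surely and its volume subsample has law $\mathrm{VS}^d$. If such a $\tau$ depends only on inputs and coins, then $\hat w_\tau$ is unbiased by (F1) and (F2).

**Lemma 2.1.** *Let $b_m\ge0$, for $m\ge d$, be bounded $m$-functions such that almost everywhere*
$$\text{(A)}\quad\sum_{m\le n}(f_mb_m)^{\uparrow n}\le1\ \text{ for all } n,\qquad\qquad\text{(B)}\quad\sum_m b_m^{\downarrow d}=1 .$$
*Then there is a distortion-free stopping rule with $\Pr(\tau=m)=\mathbb E[f_mb_m]$. For any nonnegative $d$-function $\varphi$ and nonnegative $m$-functions $u_m$, its volume subsample satisfies*
$$\mathbb E[\varphi(X_S)\,u_\tau(X_\tau)]=\mathbb E\Big[f_d\,\varphi\sum_m(b_mu_m)^{\downarrow d}\Big].\tag{2.1}$$

**Proof.** Let $s_m=f_mb_m$ and $h_n=1-\sum_{m\le n}s_m^{\uparrow n}\ge0$, so that $h_{n-1}^{\uparrow n}=s_n+h_n$. On reaching time $n\ge d$, stop with probability $s_n/(s_n+h_n)$, where $0/0=0$.

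Suppose that $\mathbb E[u;\tau>n-1]=\mathbb E[uh_{n-1}]$ for all $(n-1)$-functions $u\ge0$. This holds for $n=d$. Since $x_n$ is independent of the past, every $n$-function $v\ge0$ satisfies
$$\mathbb E[v;\tau\ge n]=\mathbb E[v^{\downarrow n-1}h_{n-1}]=\mathbb E[v(s_n+h_n)].$$
Hence $\mathbb E[v;\tau=n]=\mathbb E[vs_n]$ and $\mathbb E[v;\tau>n]=\mathbb E[vh_n]$, which continues the induction. The rule is finite because $\sum_m\mathbb Es_m=\mathbb E[f_d\sum_mb_m^{\downarrow d}]=1$.

By symmetry, the event $\tau=m$ contributes to the left side of (2.1) the amount
$$\mathbb E\Big[f_mb_mu_m\sum_S\frac{\det(X_S)^2}{\det A_m}\varphi(X_S)\Big]=\mathbb E\big[f_d\,\varphi\,(b_mu_m)^{\downarrow d}\big].$$
Taking $u_m=1$ and using (B) shows that the rule is distortion-free. ∎

### 2.2 A first rule for equal leverage scores

Suppose that $K=d$. Let $p_m=m^{\underline d}/m^d$ and $p_{d-1}=0$, and take the constants $b_m=p_m-p_{m-1}$. Condition (B) holds because $p_m\uparrow1$. The sum in (A) is $p_nf_n=\det(A_n/n)$, which is at most $1$ by the AM–GM inequality. So stopping at time $m$ with conditional probability
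$$\frac{(p_m-p_{m-1})f_m}{1-p_{m-1}f_m}$$
is unbiased. This is a sequential form of the rejection test of DWH. However, $\Pr(\tau\le m)=p_m$, so for $d\ge2$ the rule has median of order $d^2$ and infinite mean.

## 3 Loss bound for an unbiased stopping rule

Define
$$\kappa=\operatorname{ess\,sup}|l_x-d|,\qquad B=d(\kappa+\sqrt d).$$
Then $B\le2Kd$ always, and $B=d^{3/2}$ when $K=d$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that $K<\infty$ and that the integer $k\ge3$ satisfies $\delta:=C\sqrt{B/k}\,\ln^6k\le1$. Then there is a distortion-free stopping rule with $\Pr(\tau\ne k)\le\delta$ and $\mathbb E|\tau-k|\le\delta k$ such that, for every response model,*
$$\mathbb E[\hat w_\tau]=w^*\qquad\text{and}\qquad\mathbb E[L(\hat w_\tau)]\le\Big(1+(1+\delta)\frac Kk\Big)L(w^*).$$

**Corollary 3.2.** *Let $D_{\mathcal X}$ be arbitrary. Draw inputs i.i.d. from $(l_x/d)D_{\mathcal X}$ and use least squares with the usual weights $1/l_x$. For every $\epsilon>0$, some stopping rule with $\mathbb E\tau=O(d^{3/2}\log^{12}(2d)+d/\epsilon)$ makes this estimator unbiased, with expected loss at most $(1+\epsilon)L(w^*)$.*

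**Proof.** As in DWH, pass to the examples $(x,y)/\sqrt{l_x}$. They have $K=d$ and the same $w^*$. Their excess loss is $(L(w)-L(w^*))/d$, and their optimal loss is at most $L(w^*)/d$. Apply Theorem 3.1. ∎

The idea behind Theorem 3.1 is to let a small fraction $r(X_k)$ of the samples continue past time $k$, and to choose the stops at time $k$ so that (B) holds. Those stops determine a new $r$, and we iterate.

The obstacle is that $f_k$ is close to $1$ only on typical samples. Where it is large, (B) asks for a stopping probability above one. We meet this excess demand by rare stops at the earlier times $k/2,k/4,\dots,d$.

Throughout this section, let
$$\lambda=\ln k,\qquad\Delta=\lambda\sqrt{Bk},\qquad\eta=4\lambda\Delta/k .$$
The hypothesis says that $k\ge C^2\lambda^{12}B$. Taking $C$ large, we may assume that $\lambda$ exceeds any given absolute constant. We also have
$$\Delta\ge C\lambda^7B,\qquad k^{-1/2}\le\eta\le\frac4{C\lambda^4},\qquad d\le K\le B,\qquad K^2d\le B^2.\tag{3.1}$$
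Constants in $O(\cdot)$ do not depend on $C$. We discard the null set of inputs with $|l_x-d|>\kappa$.

### 3.1 Stopping early

Let $m_0=2k$ and $m_{j+1}=\max(d,\lceil m_j/2\rceil)$, ending at $m_J=d$. Thus $m_1=k$ and $J\le2\lambda$. The following lemma is proved at the end of the section.

**Lemma 3.3.** *There are permutation-invariant sets $G_j$ of samples of size $m_j$ such that:*

*(a) $G_J$ contains every sample;*

*(b) $f_{m_j}\le e^{3\eta}$ on $G_j$ for $j=0,1$;*

*(c) for $j\ge1$ and every $X_{m_j}\in G_j$,*
$$\max(1,f_{m_j})\cdot\Pr\big(X_{m_{j-1}}\notin G_{j-1}\mid X_{m_j}\big)\le k^{-4}.$$

Given a $k$-function $\beta$ with values in $[0,1]$, define its *cascade* by $\beta_1=\beta$ and
$$b_{m_j}=\beta_j\mathbf 1_{G_j},\qquad\beta_{j+1}=(\beta_j\mathbf 1_{G_j^c})^{\downarrow m_{j+1}},\qquad\Pi(\beta)=\sum_{j=1}^J(f_{m_j}b_{m_j})^{\uparrow k}.$$
By (a), nothing is left over at level $J$. Therefore
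$$\sum_{j=1}^Jb_{m_j}^{\downarrow d}=\beta^{\downarrow d},\qquad\text{and hence}\qquad\mathbb E\,\Pi(\beta)=\mathbb E[f_k\beta].\tag{3.2}$$
By (c), both $b_{m_j}$ and $f_{m_j}b_{m_j}$ are at most $k^{-4}$ for $j\ge2$. So
$$0\le\Pi(\beta)\le f_k\beta\,\mathbf 1_{G_1}+k^{-3}.\tag{3.3}$$
Taking $\beta=1$ and using (b) gives $\mathbb E\min(f_k,2)\ge1-k^{-3}\ge3/4$.

### 3.2 Stopping late

Set $\gamma=1/(4\lambda)$, $\rho=40\eta\lambda$ and $Q=\lceil2\lambda/\gamma^2\rceil$. By (3.1), $\rho\le\gamma/8$. Define times and capacities by
$$n_1=2k,\quad c_1=1-\gamma,\qquad n_i=8^iQ\,n_{i-1},\quad c_i=2^{1-i}\gamma\quad(i\ge2).$$
The capacities sum to one.

Let $\mathcal R$ be the set of $k$-functions with values in $[0,1]$ and mean $\rho$. The *filling* of $r\in\mathcal R$ is given by $r_0=r$ and
$$b_{n_i}=\min\big(r_{i-1}^{\uparrow n_i}/f_{n_i},\,c_i\big),\qquad r_i=r_{i-1}^{\uparrow n_i}-f_{n_i}b_{n_i},\qquad\Lambda(r)=\sum_{i\ge1}b_{n_i}^{\downarrow k}.$$
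We set $b_{n_i}=c_i$ where $f_{n_i}=0$. Both $r_i$ and $\Lambda(r)$ take values in $[0,1]$.

**Lemma 3.4.** *For $r\in\mathcal R$,*
$$\mathbb E[f_k\Lambda(r)]=\sum_i\mathbb E[f_{n_i}b_{n_i}]=\rho\qquad\text{and}\qquad\sum_in_i\,\mathbb E[f_{n_i}b_{n_i}]\le128Qk\rho+1 .$$

**Proof.** We use Hoeffding's (1963) inequality for U-statistics. It states that if the $m$-function $u$ takes values in $[0,1]$ and $m$ divides $n$, then $u^{\uparrow n}$ deviates from its mean by at least $a$ in a given direction with probability at most $e^{-2a^2n/m}$.

We claim that $\mathbb Er_i\le2k^{-2^i}$ for $i\ge2$. We have $\mathbb Er_{i-1}\le c_i/4$, from $\mathbb Er_1\le\rho$ when $i=2$ and by induction afterwards. Since $r_i=(r_{i-1}^{\uparrow n_i}-c_if_{n_i})_+$ and $f_{n_i}\ge\min(f_k,2)^{\uparrow n_i}$,
$$\mathbb Er_i\le\Pr\big(r_{i-1}^{\uparrow n_i}>c_i/2\big)+\Pr(f_{n_i}<1/2)\le e^{-8^iQc_i^2/8}+e^{-n_i/(32k)}\le2k^{-2^i}.$$

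Now $\mathbb E[f_{n_i}b_{n_i}]=\mathbb Er_{i-1}-\mathbb Er_i$, which telescopes to $\rho$. The second sum is at most $n_2\rho+\sum_{i\ge2}n_{i+1}\mathbb Er_i$. For large $k$ and $i\ge2$ we have $n_{i+1}\le2k(8^{i+1}Q)^i\le2k^{(3/4)2^i}$, so the last series is at most one. ∎

### 3.3 Balancing the early and late stops

For $r\in\mathcal R$, define $\Phi(r)=1-\Pi(1-\Lambda(r))$.

**Lemma 3.5.** *The iterates $r^{(0)}=\rho$ and $r^{(\nu+1)}=\Phi(r^{(\nu)})$ all lie in $\mathcal R$.*

**Proof.** Let $r\in\mathcal R$. Then $\Phi(r)\le1$, and $\mathbb E\Phi(r)=\rho$ by (3.2) and Lemma 3.4. Only nonnegativity remains.

Let $\mathsf Mr=(r^{\uparrow2k})^{\downarrow k}$. This is the Markov operator that adds $k$ fresh inputs and keeps a uniformly random half. Since $e^{-3\eta}\ge1-\gamma$, we have $b_{2k}\ge(1-\gamma)r^{\uparrow2k}$ on $G_0$. Lemma 3.3(c) then gives $\Lambda(r)\ge(1-\gamma)\mathsf Mr-k^{-4}$ on $G_1$. On the same set, (3.3) gives $\Phi(r)\ge\Lambda(r)-(e^{3\eta}-1)-k^{-3}$. Outside $G_1$ it gives $\Phi(r)\ge1-k^{-3}$. So everywhere,
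$$\Phi(r)\ge(1-\gamma)\mathsf Mr-5\eta.\tag{3.4}$$

Let $q=\lceil\log_2(2k)\rceil\le2\lambda$. After $q$ steps of $\mathsf M$, no original input survives with probability at least $1/2$. Given this event, the sample is i.i.d. Thus $\mathsf M^qr\ge\rho/2$ for every $r\in\mathcal R$. Also $(1-\gamma)^q\ge1/2$ and $5\eta q\le\rho/4$.

Assume that the iterates before $r^{(\nu)}$ lie in $\mathcal R$, and apply (3.4) repeatedly. If $\nu<q$, we get $r^{(\nu)}\ge\rho/2-\rho/4$. If $\nu\ge q$, we get $r^{(\nu)}\ge\frac12\mathsf M^qr^{(\nu-q)}-\rho/4\ge0$. ∎

**Proof of Theorem 3.1.**

*Part 1: The rule.* For $\nu\ge1$, form the family $(b^{(\nu)}_m)$ from the cascade of $1-\Lambda(r^{(\nu-1)})$ and the filling of $r^{(\nu)}$, with zeros at all other sizes.

The sum in (A) is at most $k^{-3}$ for $n<k$. It equals $1-(r^{(\nu)})^{\uparrow n}$ for $k\le n<n_1$, and $1-r_i^{\uparrow n}$ for $n_i\le n<n_{i+1}$. So (A) holds. By (3.2),
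$$\sum_m(b_m^{(\nu)})^{\downarrow d}=1+\big(\Lambda(r^{(\nu)})-\Lambda(r^{(\nu-1)})\big)^{\downarrow d}.$$
The error telescopes. The average of the first $N$ families therefore satisfies (A), and satisfies (B) within $1/N$ pointwise.

All these functions take values in $[0,1]$. Along a diagonal subsequence, the averages converge weakly in $L^2(D_{\mathcal X}^m)$ for every $m$. Call the limits $b_m$.

The maps $b\mapsto(f_mb)^{\uparrow n}$ and $b\mapsto b^{\downarrow d}$ are bounded on $L^2$, because $f_m$ is bounded. Weak limits preserve almost-everywhere inequalities. So the limit satisfies (A), as well as
$$b_m\le k^{-4}\ \text{ and }\ f_mb_m\le k^{-4}\quad(m<k),\qquad b_k\le1,\qquad b_{n_i}\le c_i.\tag{3.5}$$
It satisfies (B) because the bounds $c_i$ make the series converge uniformly.

Let $\tau$ be the rule from Lemma 2.1. It is distortion-free and hence unbiased. We have $\Pr(\tau<k)\le k^{-3}$. By Lemma 3.4 and Fatou's lemma, $\Pr(\tau>k)\le\rho$ and
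$$\mathbb E|\tau-k|\le k^{-2}+128Qk\rho+1=O\big(\lambda^6\sqrt{B/k}\big)\,k.\tag{3.6}$$

*Part 2: The loss.* Let $\mathcal E$ be the event that $\tau\ge k$ and $A_\tau\succeq(1-2\eta)kI$. The vectors $z_i=x_i(y_i-x_i^\top w^*)$ are i.i.d. and centered, with $\mathbb E\|z_i\|^2\le KL(w^*)$. Since $\hat w_\tau-w^*=A_\tau^{-1}\sum_{i\le\tau}z_i$, Wald's second identity gives
$$\mathbb E\big[\|\hat w_\tau-w^*\|^2;\mathcal E\big]\le\frac{\mathbb E\tau\cdot K}{(1-2\eta)^2k^2}\,L(w^*).$$

For the complement, fix any $d$ inputs and add $k-d$ fresh ones. By the matrix Chernoff bound (Tropp, 2012), $A_k\succeq(1-2\eta)kI$ fails with probability at most $d\,e^{-\eta^2(k-d)/(2K)}\le k^{-4}$. The same holds for every $A_m$ with $m\ge k$.

Let $u_m$ indicate that $m<k$ or $A_m\not\succeq(1-2\eta)kI$. By (3.5),
$$\sum_m(b_mu_m)^{\downarrow d}\le(J+2)k^{-4}\le k^{-3}.$$
Apply (2.1) with $\varphi(X_S)=\mathbb E[\|X_S^{-1}y_S-w^*\|^2\mid X_S]$. Together with (F1), Jensen's inequality and (F3), this gives
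$$\mathbb E\big[\|\hat w_\tau-w^*\|^2;\mathcal E^c\big]\le k^{-3}d\,L(w^*).$$
Adding the two bounds and using (3.6) proves the theorem for large $C$. ∎

### 3.4 Construction of the sets

**Proof of Lemma 3.3.** The exponent $3/2$ comes from a cancellation between the second-order term of $\ln\det A_m$ and the normalization $m^{\underline d}$. We track that term with a function that stays smooth on singular samples.

Let $Z_s=A_s-sI$ and $T_s=\operatorname{tr}Z_s$. For a horizon $t\ge s$, put $\theta=3t/2$ and
$$g_t(Z)=\operatorname{tr}\big(Z^2(I+Z/\theta)^{-1}\big),\qquad F_{s,t}=sd^2-g_t(Z_s)\le sd^2 .$$
Let $a_j=\eta(1-j/(2J))$, so that $a_j\in[\eta/2,\eta]$ and $a_{j-1}-a_j\ge\Delta/k$. Define
$$G_j=\big\{T_{m_j}\le a_jk,\ \text{ and }\ F_{m_j,m_i}\le a_jk^2\text{ for all }0\le i\le j\big\}.$$
Part (a) holds because $T_d\le d\kappa\le\eta k/2$ and $F_{d,t}\le d^3\le\eta k^2/2$.

*Part 1: The density.* For $z>-1$ we have the standard Padé bound $\ln(1+z)\le z-z^2/(2+4z/3)$. Indeed, the right side minus the left vanishes at $0$ and has derivative $z^3/((1+z)(3+2z)^2)$. Also,
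$$\ln\frac{m^d}{m^{\underline d}}\le\int_0^d-\ln(1-u/m)\,du\le\frac{d^2}{2m}+\frac{d^3}{2m^2}.$$
Applying the Padé bound to the eigenvalues of $Z_m/m$ gives
$$\ln f_m\le\frac{T_m}m+\frac{F_{m,m}+d^3}{2m^2}.$$
Separately, AM–GM gives $f_m\le(eK/d)^d$. So on $G_j$, with $m=m_j\le2k$,
$$\ln f_m\le\min\Big\{\frac{3\eta k^2}{m^2},\ \frac{k+d^2}m,\ d\lambda\Big\}.\tag{3.7}$$
This proves (b).

For (c), let $m=m_j\le k$ and $m'=m_{j-1}\le2m$, and condition on a fixed $X_m\in G_j$.

*Part 2: The trace.* Let $\mathcal A$ be the event that $T_s-T_m>\Delta$ for some $m\le s\le m'$. It is null if $\kappa=0$. Otherwise let $v=\operatorname{Var}(l_x)\le\min(\kappa^2,2d\kappa)$. The maximal Bernstein inequality gives
$$\Pr(\mathcal A)\le\exp\Big(-\frac{\Delta^2}{2mv+2\kappa\Delta/3}\Big)\le\exp\Big(-\min\Big\{\frac{\Delta^2}{4mv},\frac\Delta{2\kappa}\Big\}\Big).$$
We have $\Delta/(2\kappa)\ge d\lambda+5\lambda$. Since $v\le2B$ and $vd^2\le B^2$, we also have
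$$4v(k+d^2+5\lambda m)\le52\lambda Bk\le\Delta^2 .$$
The last two bounds in (3.7) now yield $\max(1,f_m)\Pr(\mathcal A)\le k^{-5}$. Outside $\mathcal A$, we have $T_s\le a_{j-1}k\le k$ for all $m\le s\le m'$.

*Part 3: One step of the second-order term.* Fix a horizon $t=m_i$ with $i\le j-1$, and drop it from the notation. Let $C_1=2100$. We claim that if $m\le s<m'$, $T_s\le k$ and $0<p\le1/(24mK)$, then
$$\mathbb E[e^{pF_{s+1}}\mid X_s]\le\exp\Big(pF_s+\frac{111\,pBk}m+C_1Kp^2\,(2md^2+K^2d-F_s)\Big).\tag{3.8}$$

Let $x=x_{s+1}$, $Y=Z_s-I$ and $R=(I+Y/\theta)^{-1}$. Since $Y\succeq-m'I$ and $m'/\theta\le2/3$, we have $0\prec R\preceq3I$. Write
$$g(Z)=\theta\operatorname{tr}Z-\theta^2d+\theta^2\operatorname{tr}(I+Z/\theta)^{-1}.$$
The Sherman–Morrison formula gives $g(Z_{s+1})-g(Y)=\xi+\zeta$, where
$$\xi=\theta\,x^\top(I-R^2)x,\qquad\zeta=\frac{(x^\top R^2x)(x^\top Rx)}{1+x^\top Rx/\theta}\ge0 .$$
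The function $z^2/(1+z/\theta)$ has derivative $\theta(1-(1+z/\theta)^{-2})$, and its second derivative is at most $54$ for $z\ge-2\theta/3$. Hence $g(Z_s)-g(Y)\le\mathbb E\xi+27d$, where expectations are over $x$. Consequently,
$$F_{s+1}-F_s\le d^2+27d+\mathbb E\xi-(\xi+\zeta).\tag{3.9}$$

We first bound the mean. Cauchy–Schwarz gives $(x^\top Rx)^3\le l_x(x^\top R^2x)(x^\top Rx)$. By Hölder's inequality, then AM–HM and $\operatorname{tr}Y\le k$,
$$\mathbb E[(x^\top R^2x)(x^\top Rx)]\ge\frac{(\operatorname{tr}R)^3}d\ge\frac{d^2}{(1+k/(d\theta))^3}\ge d^2-\frac{3kd}\theta .$$
Using $1/(1+a)\ge1-a$ and $\mathbb El_x^3\le K^2d$, we get $\mathbb E\zeta\ge d^2-(3kd+81K^2d)/\theta$. So the right side of (3.9) has mean at most $111Bk/m$.

Next we bound the second moment. Since $\theta(I-R^2)=(I+R)RY$,
$$\mathbb E\xi^2\le K\theta^2\operatorname{tr}\big((I-R^2)^2\big)\le48K\,g(Y)\le288K(g(Z_s)+d).$$
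The last step uses $(z-1)^2\le2z^2+2$ and $1+z/\theta\le3(1+(z-1)/\theta)$ for each eigenvalue $z$ of $Z_s$. Also $\mathbb E\zeta^2\le729K^3d$. Hence
$$\mathbb E(\xi+\zeta)^2\le C_1K(g(Z_s)+K^2d)\le C_1K(2md^2-F_s+K^2d).$$

Finally, $(1-a)^{-2}-1\le12a$ on $[0,2/3]$, so $\xi+\zeta\ge-12m'K\ge-24mK$. We may therefore apply $e^a\le1+a+a^2$, valid for $a\le1$, to $a=-p(\xi+\zeta)$. This proves (3.8).

*Part 4: Iteration.* The event $F_{m'}>a_{j-1}k^2$ is impossible unless $2md^2>\eta k^2/2$. So assume $m>\lambda\Delta k/d^2$, and set $p=18\lambda k/(\Delta m^2)$. By (3.1),
$$pmK\le18Kd^2/\Delta^2\le1/(2C_1).$$
Define $p_{m'}=p$ and $p_s=p_{s+1}-C_1Kp_{s+1}^2$, so that $0<p_s\le p$.

Apply (3.8) with exponent $p_{s+1}$ for $s=m'-1,\dots,m$, keeping the indicator that all earlier traces from time $m$ on are at most $k$. At the end, use $p_mF_m\le p\,a_jk^2$. Markov's inequality gives
$$\Pr(F_{m'}>a_{j-1}k^2,\ \mathcal A^c)\le\exp\Big(p\big[-\Delta k+111Bk+C_1Kmp\,(2md^2+K^2d)\big]\Big).$$
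The last term in the bracket is at most $36C_1\lambda kB^2/\Delta+B^2$. By (3.1), the bracket is therefore at most $-\Delta k/2$, and the probability is at most $e^{-9\lambda k^2/m^2}$.

By the first bound in (3.7), its product with $\max(1,f_m)$ is at most $k^{-8}$. Summing over at most $2\lambda$ horizons and adding the bound from Part 2 proves (c). ∎

## 4 Lower bounds

Let $\tau$ be an unbiased rule, and let $\psi:\mathbb R^d\to\mathbb R^d$ be square integrable. Apply unbiasedness to the response $y=\psi(x)_a$, take the $a$th coordinate, and sum over $a$. This gives
$$\mathbb E\sum_{i\le\tau}\psi(x_i)^\top A_\tau^\dagger x_i=\mathbb E[\psi(x)^\top\Sigma^{-1}x].\tag{4.1}$$
For $\psi(x)=x$ it reads $\mathbb E\operatorname{rank}(A_\tau)=d$. So $A_\tau$ is invertible almost surely.

**Theorem 4.1.** *For every input distribution, every unbiased stopping rule satisfies $\mathbb E\tau\ge K$.*

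**Proof.** Assume that $\mathbb E\tau<\infty$. Take $\psi(x)=x\mathbf 1_E(x)$ with $E=\{l_x>\mathbb E\tau\}$. Since $x_i^\top A_\tau^\dagger x_i\le1$, Wald's identity and (4.1) give $\mathbb E[l_x;E]\le\mathbb E\tau\cdot\Pr(E)$. This forces $\Pr(E)=0$. ∎

Together with Theorem 3.1, this shows that an unbiased rule of finite mean exists exactly when $K<\infty$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that for every $d\ge2$:*

*(a) for every $K\ge3d/2$, some distribution with maximal leverage $K$ forces $\mathbb E\tau\ge cKd/\ln K$ for all unbiased rules;*

*(b) some distribution with $K=d$ forces $\mathbb E\tau\ge c\,d^{3/2}/\sqrt{\ln d}$ for all unbiased rules.*

Both constructions use many orthogonal blocks, each with a small negative bias. Block designs also underlie the fixed-size bias bounds of DWH. The next lemma shows that no choice of time can offset many such biases at once.

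**Lemma 4.3.** *Fix $M$ disjoint sets of inputs. Let $H_j\in[-1,1]$ be a symmetric function of the sample points in the $j$th set, and let $H=\sum_jH_j$. Let $\mu>0$ be convex. Suppose that for every integer $t\ge1$, a sample of Poisson$(t)$ size satisfies*
$$\mathbb EH_j\le-\mu(t)\qquad\text{and}\qquad\mathbb EH_j^2\le4|\mathbb EH_j| .$$
*If $\mathbb E\tau<\infty$ and $\mathbb EH(X_\tau)=0$, then $M\mu(\mathbb E\tau)\le48\ln(2\,\mathbb E\tau)$.*

**Proof.** Under Poisson sampling the $H_j$ are independent, and
$$\mathbb Ee^{H_j/8}\le1+\mathbb EH_j/8+\mathbb EH_j^2/64\le e^{-\mu(t)/16}.$$
The Poisson size equals $t$ with probability at least $1/(e\sqrt t)$. Hence $\mathbb E\exp(H(X_t)/8+M\mu(t)/16)\le e\sqrt t$. Multiplying by $t^{-3}$ and summing over $t$ gives
$$\mathbb E\exp\big(H(X_\tau)/8+M\mu(\tau)/16-3\ln\tau\big)\le8 .$$
Apply Jensen's inequality to the exponential, then to $\mu$ and to the logarithm. ∎

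**Proof of Theorem 4.2.** In both parts, a block has statistics $P$ and $W$ such that $|P|\le W/2$ and $(W,P)$ has the same law as $(W,-P)$. We set $H_j=P/(W+P)$ if $W>0$, and $H_j=-1$ otherwise.

Averaging over the sign of $P$ turns $P/(W+P)$ into $-P^2/(W^2-P^2)$. With the convention that $P^2/W^2=1$ when $W=0$, it follows that
$$\mathbb EH_j\le-\mathbb E[P^2/W^2],\qquad\mathbb EH_j^2\le4\,\mathbb E[P^2/W^2].$$
So any positive convex lower bound on $\mathbb E[P^2/W^2]$ can serve as $\mu$. Below, $N$ is the number of points in the block and $\bar\tau=\mathbb E\tau$. We may assume that $\bar\tau$ is finite, and $\bar\tau\ge K$ by Theorem 4.1.

(a) Give each of the vectors $\sqrt3e_j$ and $e_j$ probability $3/(4K)$, and put the remaining mass at $0$. Then $\Sigma=(3/K)I$, and the maximal leverage is $K$. Let $y=4/\sqrt3$ on the longer vectors and $y=0$ elsewhere, so that $w^*=(1,\dots,1)$.

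Let $N_1$ and $N_2$ count $\sqrt3e_j$ and $e_j$, and take $P=N_1-N_2$ and $W=2N$. Then $H_j$ is the $j$th coordinate of $\hat w-w^*$, so $\mathbb EH(X_\tau)=0$.

We have $\mathbb E[P^2/W^2\mid N]\ge1/(4(N+1))$. By Jensen's inequality we may take $\mu(t)=1/(4+6t/K)$. Lemma 4.3 with $M=d$ gives $Kd\le480\,\bar\tau\ln(2\bar\tau)$, which proves (a).

(b) Split the coordinates into $M=\lfloor d/2\rfloor$ planes. In each plane, give probability $1/(2d)$ to each of
$$v_1=(1,0),\quad v_2=(0,1),\quad v_3=(\tfrac12,\tfrac{\sqrt3}2),\quad v_4=(-\tfrac{\sqrt3}2,\tfrac12).$$
For odd $d$, give $e_d$ probability $1/d$. Then $\Sigma=I/d$, and every leverage score equals $d$.

Let $N_i$ count $v_i$, and put
$$D_1=N_1-N_2,\quad D_2=N_3-N_4,\quad P=D_1D_2,\quad W=N^2-D_1^2-D_2^2 .$$
Since $|D_1|+|D_2|\le N$, we have $W\ge2|P|$. The Gram matrix $A$ of the block has $A_{12}=\sqrt3D_2/4$ and $\det A=(W+P)/4$. It is invertible exactly when $W>0$.

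In each plane, take $\psi(v_1)=v_2$ and $\psi(v_2)=-v_1$, and let $\psi=0$ on all other inputs. The right side of (4.1) is zero. An invertible block contributes $D_1(A^{-1})_{12}=-\sqrt3H_j$ to the sum on the left. Since $A_\tau$ is invertible, $\mathbb EH(X_\tau)=0$.

Finally, $\mathbb E[P^2\mid N]=N(N-1)/4$ and $W\le N^2$, while $W=0$ for $N\le1$. Thus $\mathbb E[P^2/W^2\mid N]\ge1/(8(N+1)^2)$, and we may take $\mu(t)=1/(8(1+2t/d)^2)$. Lemma 4.3 gives $Md^2\le3456\,\bar\tau^2\ln(2\bar\tau)$, which proves (b). ∎

## 5 Choosing the sample size in hindsight

Theorem 4.1 depends on the rule not seeing the future. Without that restriction, second moments are enough. The next construction resembles the Poisson functional representation of Li and El Gamal (2018), but it selects a prefix rather than a point. The proof uses the argument behind Doob's maximal identity (see Nikeghbali and Yor, 2006).

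**Theorem 5.1.** *Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process independent of the examples. For every $D_{\mathcal X}$ with finite and invertible $\Sigma$, the maximizer*
$$\tau^*=\arg\max_m\frac{\det(X_m^\top X_m)}{\Gamma_m^d}$$
*exists and is unique almost surely. It is distortion-free, so $\mathbb E[\hat w_{\tau^*}]=w^*$ for every response model.*

**Proof.** Changing coordinates does not affect $\tau^*$, so let $\Sigma=I$. Let $N(t)=\#\{m:\Gamma_m<t\}$. For a bounded $d$-function $\varphi$, define
$$U_t=t^{-d}\sum_{S\subseteq[N(t)],\,|S|=d}\det(X_S)^2\varphi(X_S),\qquad V_t=t^{-d}\det A_{N(t)} .$$
Thus $V$ is the case $\varphi=1$ of $U$. When $V_t>0$, the ratio $U_t/V_t$ is the mean of $\varphi$ over the volume subsample of $X_{N(t)}$.

Let $\mathcal G_t$ record the unordered inputs that arrive before $t$, together with all other inputs and their arrival times. Given $\mathcal G_t$, the earlier arrival times are independent and uniform on $[0,t]$. Each $d$-subset therefore lies before $s<t$ with probability $(s/t)^d$.

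It follows that $U$ and $V$ are right-continuous martingales when $t$ runs down from $\infty$ to $0$. By the law of large numbers for U-statistics, they start at $\bar\varphi=\mathbb E[f_d\varphi]$ and $1$, respectively. Both vanish for small $t$. In this direction of time, $V$ rises continuously and jumps only downward.

Let $V^*=\sup_tV_t$ and $c>1$. On $\{V^*>c\}$, let $\sigma_c$ be the first time in this direction that $V$ equals $c$. On the complement, $V$ never reaches $c$. Both martingales are bounded until $\sigma_c$, so optional stopping gives
$$\mathbb E[U_{\sigma_c}/V_{\sigma_c};\,V^*>c]=\bar\varphi/c .$$

In particular $\Pr(V^*>c)=1/c$, so $V^*>1$ almost surely. The peaks $\det(A_m)/\Gamma_m^d$ tend to $1$, so their maximum is attained. It is unique because each ratio $\Gamma_m/\Gamma_{m'}$ has a continuous law and is independent of the inputs.

For $c'>c$, optional stopping also gives $\Pr(V^*>c'\mid\mathcal G_{\sigma_c})=c/c'$ on $\{V^*>c\}$. Therefore
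$$\mathbb E[U_{\sigma_c}/V_{\sigma_c};\,c<V^*\le c']=\bar\varphi\,(1/c-1/c').$$
Sum over consecutive points of the grid $1+\varepsilon,1+2\varepsilon,\dots$, and let $\varepsilon\to0$. The right side tends to $\bar\varphi$. On the left, $N(\sigma_c)=\tau^*$ once $c$ is close enough to $V^*$. By bounded convergence, the volume subsample of $X_{\tau^*}$ satisfies $\mathbb E\varphi(X_S)=\bar\varphi$. ∎

## 6 Conclusions

The bias of least squares can be removed exactly by a stopping rule of finite mean precisely when the leverage scores are bounded. Up to logarithms, the worst-case cost is $Kd$ examples for $K\ge3d/2$ and $d^{3/2}$ for equal leverage scores.

Three questions remain open.

1. Theorem 3.1 is an existence result. Its rule depends on all of $D_{\mathcal X}$ and is obtained by compactness. Is there an efficient rule of finite mean that uses only $\Sigma$ and $K$?
2. Our bounds differ by logarithmic factors, and they leave a polynomial gap when $\sqrt d\ll\kappa\ll d$. What is the threshold in that range?
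3. Our rule may stop before time $k$, with probability at most $k^{-3}$. How large must $k$ be if this is forbidden?
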